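# The Cost of Equilibrium in Dynamic Spectrum Access with Unknown Model and Imperfect Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several secondary users share channels with unknown availabilities, sense them imperfectly, and have no control channel. Obedient users are known to achieve logarithmic regret. We ask what is achievable when, at every horizon, a user should also gain little by deviating. We determine the optimal order of the system regret plus this gain, up to logarithmic factors. Two explicit thresholds on the false alarm probability separate three regimes, in which the order is polylogarithmic, $T^{1/4}$, and $T^{1/3}$. The lower bounds hold even when the availabilities are known, and one decentralized policy that does not know them attains all three orders. In the third regime, users prove to each other how often they transmitted, through an interactive proof carried by collisions. When the horizon is known in advance, the same device gives a polylogarithmic order in every regime.**

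***Index Terms*—Dynamic spectrum access, imperfect sensing, decentralized multi-armed bandit, Nash equilibrium, system regret, interactive proof.**

## I. Introduction

In the spectrum access model of Liu and Zhao [1], $M$ secondary users search $N$ channels whose idle probabilities $\theta_1>\dots>\theta_N$ are unknown. A user senses one channel per slot and transmits if it appears idle. An idle channel appears busy with the false alarm probability $\epsilon$. Liu and Zhao give a policy with logarithmic regret under which the users take turns on the $M$ best channels. They also state that it is an order-optimal Nash equilibrium [1, Corollary 1]. We ask what sensing errors do to the users' incentives, and how much throughput it costs to repair them.

### A. Deviating behind False Alarms

Under perfect sensing, a user who joins an occupied channel earns nothing. Under imperfect sensing, it succeeds when the occupant has a false alarm. The user whose turn is on channel $M$ therefore prefers channel 1 as soon as $\epsilon\theta_1>\theta_M$.

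This deviation is hard to police. The victim cannot distinguish the intruder from a missed primary transmission, so about $\sqrt n$ intrusions in $n$ slots disappear in the noise. It cannot tell who intruded, and it may lie about its losses. Every message must be sent through collisions, which cost throughput and can be forged. Finally, a deviator may leave the network before it is punished.

### B. Main Results

We measure a policy by its system regret plus the largest gain from a unilateral deviation. As in [1], the policy does not know the horizon $T$. Up to logarithmic factors, the optimal order is as follows.

| Regime | Condition | Optimal order |
|---|---|---|
| I | $\epsilon\theta_1<\theta_M$ | $1$ |
| II | $\theta_M<\epsilon\theta_1<\frac{\theta_2+\dots+\theta_M}{M-1}$ | $T^{1/4}$ |
| III | $\epsilon\theta_1>\frac{\theta_2+\dots+\theta_M}{M-1}$ | $T^{1/3}$ |

In particular, when $\epsilon\theta_1>\theta_M$, every policy with logarithmic regret allows a polynomial gain at some horizons. The equilibrium statement of [1], read as a bound on this gain, thus needs a restriction on $\epsilon$.

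The exponents have a simple origin. If accounts are kept over rounds of $n$ slots, a departing user escapes with about $\sqrt n$ packets. In Regime II, transfers of channel time among the suspects deter intrusion. These need to be communicated in only a fraction $n^{-1/2}$ of the rounds, at total cost $T/n^{3/2}$. In Regime III, users must check on each other in every round, at total cost $T/n$. Balancing each cost against $\sqrt n$ gives the table.

If all users share a known horizon, the order drops to $O(\log^8T)$ in every regime. No doubling argument can therefore remove knowledge of the horizon in this problem.

### C. Related Work

The closest work is by Boursier and Perchet [2]. With exact sensing and a known horizon, they obtain $O(\log T)$ regret and $O(\log T)$ deviation gain. A colliding player earns nothing in their model, so the temptation above is absent. We use their equilibrium notion and adapt their collective punishment and their idea of checking collision-coded messages by repeating them back. Xu *et al.* [3] let colliding players share a reward, but aim at the one-slot equilibrium, which can have linear system regret.

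In discounted repeated games with full-support monitoring, Hörner and Takahashi [4] and Sugaya and Wolitzky [5] establish square-root losses. Our upper bounds lie below that order. They concern approximate equilibria, and our signals lack full support, because an acknowledgement excludes any other transmission on the channel.

Several ingredients are classical. Statistical review followed by punishment is due to Radner [6]. The second threshold is an instance of the partnership condition of Legros and Matthews [7], which adds up the gains from indistinguishable deviations. Making a reporter's payoff independent of its report follows Kandori and Matsushima [8]. Our interactive proof combines the secret sample of Fortnow's upper bound protocol [9] with the recursive splitting of sum-check [10]. To our knowledge, the three-regime law and the known-horizon bound are new.

## II. Network Model

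Let $2\le M<N$. Channel $i$ is idle in slot $t$, written $S_i(t)=1$, with probability $\theta_i$, independently across channels and slots. For the analysis, channels are numbered so that $1>\theta_1>\dots>\theta_N>0$. Users know neither $\Theta=(\theta_i)$ nor this ordering. They know $M$, $N$, the sensing error probabilities, their own indices, and the slot number.

In slot $t$, user $m$ picks a channel $a_m(t)$ and obtains a detection outcome $D_m(t)\in\{0,1\}$. It equals 1 with probability $1-\epsilon$ on an idle channel and $\delta$ on a busy one. Outcomes are independent given the channel states. We assume $0<\epsilon\le1/2$ and $0<\delta<1-\epsilon$.

The user transmits exactly when $D_m(t)=1$. This rule protects the primary system and cannot be altered. The reward, signalled by an acknowledgement (ACK), is

$$Y_m(t)=S_{a_m(t)}(t)\,D_m(t)\prod_{j\ne m:\ a_j(t)=a_m(t)}(1-D_j(t)).$$

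The user observes only $(D_m(t),Y_m(t))$. As in [2], each user is one decision maker. We do not model the transmitter–receiver synchronization of [1].

Put

$$\mu_i=(1-\epsilon)\theta_i,\qquad \bar\mu=\frac1M\sum_{i\le M}\mu_i,\qquad \nu_i=\frac{M\bar\mu-\mu_i}{M-1}\quad(i\le M).$$

An *assignment* $\rho$ is a bijection from users to channels $1,\dots,M$. Its *leader* $\ell(\rho)$ is the user on channel 1. A slot is *efficient* if the users' choices form an assignment, and its mean total reward is then $M\bar\mu$. Since $l$ users on channel $i$ earn $l\epsilon^{l-1}\mu_i\le\mu_i$ in total, any other slot loses at least $\Delta=\mu_M-\mu_{M+1}$.

Each user can compute the bounded statistics

$$V_m(t)=\frac{(1-\epsilon)(D_m(t)-\delta)}{1-\epsilon-\delta},\qquad Z_m(t)=V_m(t)-Y_m(t).$$

Let $\mathcal F_t$ contain the whole past and all channel choices in slot $t$. If user $m$ shares channel $i$ with $l$ others, then

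$$\mathbb E[V_m(t)\mid\mathcal F_t]=\mu_i,\qquad \mathbb E[Z_m(t)\mid\mathcal F_t]=(1-\epsilon^l)\mu_i\ge0. \tag{1}$$

Thus $Z_m$ is an unbiased estimate of the throughput lost to other users.

Positive constants $c,C$, and those in $O(\cdot)$, depend only on $M,N,\epsilon,\delta,\Theta$. We use Azuma's inequality in this form: a sum of $L$ martingale differences bounded by $b$ exceeds $x>0$ with probability at most $\exp(-x^2/(2Lb^2))$.

## III. An Equilibrium Formulation

A policy $\pi=(\pi_1,\dots,\pi_M)$ maps each user's observations and random seed to its next channel. Let $U_m(T;\pi)=\mathbb E_\pi\sum_{t\le T}Y_m(t)$. The system regret and the deviation gain are

$$R_T=MT\bar\mu-\sum_mU_m(T;\pi),$$

$$\eta_T=\max_m\sup_{\pi_m'}\big[U_m(T;\pi'_m,\pi_{-m})-U_m(T;\pi)\big].$$

As in [2], the deviation may depend on $\Theta$ and $T$. One can view $T$ as the end of the deviator's session, which the other users do not know. Define the cost

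$$\mathcal C_T=\max_{t\le T}(R_t+\eta_t).$$

Let $\alpha=0,\frac14,\frac13$ in Regimes I, II, III respectively. The two boundaries are excluded. Regime II is empty when $M=2$.

*Theorem 1:* In Regimes II and III, every policy satisfies, for all large $T$,

$$\mathcal C_T\ge c\,T^\alpha/\sqrt{\log T}.$$

This holds even if the policy knows $\Theta$ and the users' seeds are correlated. Conversely, one policy that does not know $\Theta$ and uses independent seeds satisfies $\mathcal C_T=O(T^\alpha\log^7T)$ in all three regimes.

*Proof:* The lower bound rests on the following lemma, which says that a window with very little regret cannot be policed.

*Lemma 1:* There is $c>0$ such that the following holds for every policy, every $s\ge0$, and all large $L$. Put $r=R_{s+L}-R_s$, and suppose that either

- (a) $\epsilon\mu_1>\mu_M$ and $r\le c/\sqrt{L\log L}$, or
- (b) $\epsilon\mu_1>\nu_1$ and $r\le c$.

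Then $\eta_{s+L}\ge c\sqrt{L/\log L}$.

*Proof:* See Appendix A. ∎

Take $L=\lceil T^{2\alpha}\rceil$ and $\lfloor T/L\rfloor$ disjoint windows of length $L$. Use (a) in Regime II and (b) in Regime III. If some window meets the hypothesis, the lemma gives the bound. Otherwise, summing $r$ over the windows gives $R_T\ge cT^{1/4}/\sqrt{\log T}$ in Regime II and $R_T\ge cT^{1/3}$ in Regime III.

The upper bound is Theorem 2 below. ∎

## IV. A Decentralized Policy with the Optimal Exponent

### A. The General Structure

The policy restarts in epochs of lengths $2,4,8,\dots$. We describe one epoch of length $T$ and put $\lambda=\lceil\log_2T\rceil$. An event is *negligible* if its probability is at most $\exp(-c\lambda^{3/2})$. Where a rule is undefined, which happens only in boundedly many epochs or on a negligible event, users act arbitrarily.

**Learning.** Each user senses each channel $\lambda^2$ times and averages $V$ to obtain estimates $\hat\mu_i$. By (1), outside a negligible event all errors are at most $\lambda^{-1/4}$, whatever the other users do. For large $T$, every user then knows the channel ranking and the regime. Hats denote quantities computed from a user's own estimates.

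**Plans.** Let $n$ be the least multiple of $M!$ that is at least $T^{2\alpha}$. A *transfer* is an integer vector $x\in\mathbb Z^M$ with zero sum and $\|x\|_\infty\le n/(2M!)$. *Plan $x$* is a schedule of $n$ slots that uses assignment $\rho$ exactly

$$n_\rho=n/M!+x_{\ell(\rho)}$$

times. To order the slots, give the $l$th use of $\rho$ the key $l/n_\rho$ and sort, breaking ties in a fixed order. Any $t$ consecutive slots then use $\rho$ a total of $tn_\rho/n+O(1)$ times. Plan 0 runs through the assignments with period $M!$, and we call this the *cyclic order*.

Put $\omega=(M-1)!\,(\mu_1-\nu_1)>0$. If $\rho_1,\dots,\rho_n$ is plan $x$, then

$$\sum_{t\le n}(\mu_{\rho_t(m)}-\bar\mu)=\omega x_m,\qquad 
\sum_{t\le s}(\mu_{\rho_t(m)}-\bar\mu)=\frac sn\,\omega x_m+O(1). \tag{2}$$

To *round* a zero-sum real vector is to replace each coordinate by its floor or ceiling, using a fixed rule that keeps the sum zero.

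**Rounds.** In Regime I, users follow the cyclic order for the rest of the epoch. In the other regimes, they play rounds until the epoch ends. A round consists of a *preamble* of fixed length $O(\lambda^4)$, which determines a transfer $x$, followed by a *main part* that executes plan $x$. Round 1 has no preamble and uses $x=0$.

### B. Alarms and Messages

A user who *raises the alarm* abandons all other rules for the rest of the epoch. It draws its channels independently from a distribution $q$ minimizing

$$\max_i\ \hat\mu_i\,(1-(1-\epsilon)q_i)^{M-1}. \tag{3}$$

Put $H=\lambda\sqrt n$. The *interference test* makes user $j$ raise the alarm as soon as the sum of $Z_j$ over some interval within a main part exceeds $H$.

A preamble is divided into *ticks* of $M!\lambda^2$ slots. A user *marks* a tick if its sum of $Z$ over the tick exceeds $\lambda^{7/4}$.

In the first tick, a user may *call* by staying on channel 1. Non-callers follow the cyclic order. A user *joins the conversation* if it calls or marks this tick. A user who does not join follows the cyclic order through the preamble and sets $x=0$.

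In a conversation, bits are sent one at a time on a fixed timetable, and each takes two ticks. The listener stays on channel 1. The sender uses channel 1 in the first tick to send 0, or in the second to send 1. All other choices are channel 2. The listener raises the alarm unless it marks exactly one of the two ticks.

Every user first sends its *report* to every other user. Every user then sends its table of all $M$ reports to every other user. A malformed message, or a table that differs from the listener's own, raises the alarm.

### C. Choosing the Transfers

**Regime II.** Put $p=\lambda^3/\sqrt n$ and $J=\lceil2MpT/n\rceil$. In each round, user $j$ keeps a *bill* $b_j\in\mathbb R^M$, initially zero.

1. In every slot in which $j$ follows an assignment $\rho$, including such slots in the preamble, it updates each coordinate $a\ne j$ by
$$b_{j,a}\leftarrow b_{j,a}+\frac{\hat\mu_{\rho(a)}-\hat\nu_{\rho(j)}}{(1-\epsilon)\,\hat\mu_{\rho(j)}\,\hat\omega}\,Z_j(t). \tag{4}$$
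The bill has zero sum and $b_{j,j}=0$.
2. At the end of the round, $j$ raises the alarm if $\|b_j\|_\infty>H$. Otherwise it calls in the next preamble with probability $p$, using a fresh coin.
3. A caller reports $b_j/p$, rounded. A user who joins without calling reports 0. A report is well formed if it is an integer zero-sum vector, vanishes at its author's coordinate, and has entries of size at most $H/p+1=n/\lambda^2+1$.
4. The transfer is the sum of the reports. A user who joins more than $J$ conversations raises the alarm.

Under (4), suspects on poor channels pay suspects on good ones. This equalizes their costs of intruding.

**Regime III.** Put $J=\lceil T/n\rceil$. Every user calls in every preamble. A slot of a main part is *silent* for a user if that user does not transmit on its assigned channel.

1. For each assignment $\rho$, the leader secretly and uniformly picks one other user, the *target*, and one of the $n_\rho$ slots using $\rho$. In that slot it senses the target's channel. This is an *audit*. An ACK proves that the slot was silent for the target.
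2. In the next conversation, user $a$ reports its number $z_{a,\rho}$ of silent slots for every $\rho$ that it does not lead. Put
$$s_a=\sum_{\rho:\,\ell(\rho)\ne a}\frac{z_{a,\rho}}{n_\rho},\qquad x_a=\lambda n\Big(\frac1M\sum_js_j-s_a\Big). \tag{5}$$
The transfer is this vector, rounded. An entry of size above $2\lambda H$ raises the alarm.
3. Each $\rho$ is then checked. Its slots are padded with non-silent dummy slots to form a block of size $2^\lambda$. Each non-leader's initial *claim* is its reported count. The following step is repeated $\lambda$ times.
   - Each non-leader sends the leader its silent count in the left half of the current block. This number must lie between 0 and its current claim. The remainder is its claim for the right half.
   - The leader then announces which half contains the audited slot. That half becomes the current block.
4. At the end of the conversation, a leader raises the alarm if an audit produced an ACK and the target's final claim for that slot is 0.

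A conversation uses $O(\lambda^2)$ bits in either regime, so it fits in $O(\lambda^4)$ slots.

### D. Optimality

*Theorem 2:* The policy satisfies $\mathcal C_T=O(T^\alpha\log^7T)$. It is also fair, in that $|U_m(T;\pi)-T\bar\mu|=O(T^\alpha\log^7T)$ for every user $m$.

*Proof:* Consider the first $T'\le T$ slots of a long epoch, and condition on accurate estimates. In Regime I, leaving an assigned channel lowers the mean reward. Regret and gain are then $O(\lambda^2)$ per epoch, and the cyclic order is fair. Assume now Regime II or III.

A *tick error* occurs when an obedient user's sum of $Z-\mathbb E[Z\mid\mathcal F_t]$ over a tick exceeds $\lambda^{7/4}$ in absolute value. By Azuma's inequality and a union bound, tick errors are negligible. In their absence, (1) shows that a user never marks a tick spent alone. It always marks a tick in which it shares channel 1 for at least a fraction $1/M$ of the slots.

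*Regret.* Suppose everyone obeys. Without tick errors, all calls and bits are received correctly, and no audit contradicts a claim. The conditional mean of $Z_j$ vanishes in all but $M!$ slots of a main part. That of (4) vanishes in all but $O(\lambda^4)$ slots of a round. The scores $s_a$ have equal means, and each $n_\rho$ is at least $n/(2M!)$.

Azuma's inequality now makes a violation of the interference test, or of the bounds on bills and transfers, negligible. In Regime II, the number of calls is dominated by a binomial variable of mean at most $J/2$, so exceeding $J$ is negligible by the Chernoff bound. Hence alarms are negligible. The regret comes from learning, conversations and audits, and is $O(\lambda^4J)$.

*Deviations.* Let user $m$ act arbitrarily, and call the other users *honest*. Conditioning on its seed and on earlier epochs, we may take its policy to be deterministic. Let $\sigma$ be the first slot at whose end an honest alarm or a tick error occurs, with $\sigma=\infty$ if there is none.

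The honest users agree until $\sigma$. Indeed, suppose one joins a conversation and another does not. The latter is on channel 1 for a fraction $1/M$ of every tick, so the former raises the alarm when it first listens. Suppose instead that all join. A tick occupied by an honest sender is marked, so each bit between honest users is received correctly or causes an alarm. The exchange of tables then gives them a common table whose honest entries are correct.

Let $x^k$ be the common transfer of round $k$, set to 0 if $\sigma$ precedes that round's main part. Let $\rho_t$ follow the common plan in main parts and the cyclic order in preambles. Define

$$G_k=\sum_t\big(Y_m(t)-\mu_{\rho_t(m)}\big),\qquad F_k=\sum_t\big(\mu_{\rho_t(m)}-\bar\mu\big),$$

where both sums run over the slots $t\le\min(\sigma,T')$ of round $k$.

Call a round *active* if it starts no later than $\sigma$ and some honest user joins its conversation. There are always $O(J)$ active rounds. Let $\chi_k$ be the probability that round $k$ is active. Let $\beta_k$ be the probability that $\sigma$ lies in round $k$ or $k+1$.

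*Lemma 2:* There is a constant $\gamma>0$ such that

$$\mathbb E\sum_{\sigma<t\le T'}(Y_m(t)-\bar\mu)\le\mathbb E\big[(CH-\gamma(T'-\sigma))\,\mathbf 1\{\sigma<T'\}\big]+o(1).$$

*Lemma 3:* For every $k$, we have $\mathbb EG_k\le CH$ and $\mathbb E|x^k_m|\le C\lambda H$. If round $k+1$ ends by slot $T'$, then also

$$\mathbb E\big[G_k+\omega x_m^{k+1}\big]\le C\lambda n\,\beta_k+C\lambda^4(\chi_k+\chi_{k+1}). \tag{6}$$

*Proof:* See Appendices B and C. ∎

Let $K\ge1$ be the largest index such that round $K+1$ ends at least $\lambda^2n$ slots before $T'$. Let $\beta$ be the probability that $\sigma$ occurs by the end of that round. If there is no such index, put $K=\beta=0$.

For $k\le K$, (2) gives $F_{k+1}=\omega x_m^{k+1}$ unless $\sigma$ lies in round $k+1$. In that case the two differ by at most $Cn$. Summing (6) yields

$$\sum_{k\le K}\mathbb E[G_k+F_{k+1}]\le C\lambda n\beta+C\lambda^4J.$$

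Only $O(\lambda^2)$ later rounds start by $T'$. We always have $F_k\le\omega|x_m^k|+C$, so Lemma 3 bounds all remaining terms by $O(\lambda^3H)$ in total. Adding the learning stage and Lemma 2 gives

$$\mathbb E\sum_{t\le T'}(Y_m(t)-\bar\mu)\le(C\lambda-\gamma\lambda^2)\,n\beta+O\big(\lambda^4(\sqrt n+J)\big). \tag{7}$$

The first term is nonpositive for large $T$. The second is $O(\lambda^7T^{1/4})$ in Regime II and $O(\lambda^4T^{1/3})$ in Regime III.

Bound (7) also applies to each user when everyone obeys. Together with the regret bound, it places every obedient user's expected reward within $O(\lambda^7T^\alpha)$ of $T'\bar\mu$. The deviation gain is therefore $O(\lambda^7T^\alpha)$. Summing over epochs completes the proof. ∎

## V. Extensions and Discussions

The polynomial lower bounds arise because every window could be some user's last. With a common known horizon, rounds need to be short only near the end.

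*Theorem 3:* There is a policy that knows $T$ but not $\Theta$ and satisfies $R_T+\eta_T=O(\log^8T)$ for every $\Theta$ in Section II, including the boundary cases.

*Proof:* Use a single epoch and the rules of Regime III, whose analysis never uses the inequality defining that regime. Give a round that starts with $L\ge\lambda^8$ slots left a main part of length

$$n=M!\,\big\lceil L/(4M!\lambda^2)\big\rceil .$$

Use this $n$ in its interference test and in computing and checking the transfer that settles it. Once fewer than $\lambda^8$ slots remain, start no new round, and let users without an alarm follow the cyclic order. There are $O(\lambda^3)$ rounds, so the regret is $O(\lambda^7)$.

Consecutive round lengths have ratio $1+o(1)$, and each has $n\ge\lambda^6/4$. Hence preambles have length $O(H)$ and $\lambda H=o(n)$. These are the only size relations used in Appendix B and in the Regime III part of Appendix C. Both lemmas therefore hold with the current round's $n$ and $H$.

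Sum (6) over the rounds that start with at least $2\lambda^8$ slots left. If $\sigma$ lies in such a round or in its successor, at least $\lambda^2n$ slots remain. The loss $\gamma\lambda^2n$ from Lemma 2 then absorbs the terms $C\lambda n$ and $CH$, as in (7). The preamble terms total $O(\lambda^7)$. The slots after these rounds contribute $O(\lambda^8)$. The comparison with obedient rewards is as in Theorem 2. ∎

The logarithmic factors in Theorems 1–3 are not optimized. The horizon-free order on the two boundaries is not determined here. The guarantees concern one deviator at a time, and the punishments are not claimed to be subgame perfect.

## VI. Conclusion

False alarms do not change the order of regret for obedient users, but they do for selfish ones. The cost of a horizon-free equilibrium has exponent $0$, $1/4$, or $1/3$. The exponent depends on whether intrusion on the best channel is unprofitable for every other user, profitable for some but not on average, or profitable on average. A common known horizon removes the polynomial cost.

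## Appendix A. Proof of Lemma 1

Put $\kappa=1/(\delta(1-\theta_1))$ and $u=1/(8\kappa\sqrt{L\ln L})$. Let $P$ be the law of play under $\pi$. Let $B$ count the inefficient slots in the window $(s,s+L]$. Then $\mathbb E_PB\le r/\Delta$.

**A change of measure.** Let $Q$ be the law of play under $\pi$ with one modification. In certain efficient slots of the window, selected according to the current assignment, the leader's ACK is erased with probability $u(1-\epsilon)$.

An erasure changes the leader's observation from $(1,1)$ to $(1,0)$. The latter has probability $1/\kappa$ under $P$. Each one-slot likelihood ratio $\Lambda_t$ therefore lies in $[1-\kappa u,1+\kappa u]$, and $|\ln\Lambda_t|\le2\kappa u$. Conditionally on the past,

$$\mathbb E_Q\ln\Lambda_t\le\mathbb E_Q(\Lambda_t-1)=\mathbb E_P(\Lambda_t-1)^2\le\kappa^2u^2 .$$

These means sum to at most 1. Azuma's inequality, with increments bounded by $4\kappa u$, gives $Q(\prod_t\Lambda_t>e^2)\le L^{-2}$. Consequently

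$$Q(B>0)\le e^2r/\Delta+L^{-2},\qquad \mathbb E_QB\le e^2r/\Delta+L^{-1}. \tag{8}$$

**The deviations.** User $m$ obeys until slot $s$. It then keeps running an internal copy of $\pi_m$ and follows that copy, except in slots where it *jumps*. In such a slot it senses channel 1 and does the following.

- If the copy chose channel 1, it receives the true observation, with the ACK erased with probability $1-\epsilon$.
- Otherwise, the copy receives a fresh sample of what a lone user would observe on the channel it chose.

The *virtual play* consists of the copy's choices and observations together with those of the other users. In a virtually efficient slot, a jump affects the virtual play exactly as erasing the leader's ACK with probability $1-\epsilon$ does. This is true whichever user jumps.

**Part (a).** Let $m$ jump with probability $u$ whenever its copy chooses channel $M$. Let $Q$ erase in the efficient slots where $m$ holds channel $M$. The virtual play has law $Q$ up to the choices in the first inefficient slot.

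An *isolated run* continues $\pi_m$ from its true history at slot $s$ for $L$ slots, always supplying lone-user observations. For this run, put

$$\Phi_m=\mathbb E\sum_t\mu_{a_m(t)},\qquad \Psi_m=\mathbb E\,\#\{t:a_m(t)=M\}.$$

In an efficient slot, $\pi_m$ receives a lone-user observation both under obedience and under the deviation. In either case, its choices can thus be coupled with an isolated run so that they agree on $\{B=0\}$.

It follows that the obedient reward in the window is at most $\Phi_m+LP(B>0)$. It also follows that $\sum_m\Psi_m\ge LP(B=0)\ge L/2$. Choose $m$ with $\Psi_m\ge L/(2M)$.

Put $g=\epsilon\mu_1-\mu_M>0$. In a virtually efficient slot with virtual choice $a$, the deviator's mean reward is $\mu_a+ug\,\mathbf 1\{a=M\}\le1$. Its reward in the window is therefore at least $\Phi_m+ug\Psi_m-LQ(B>0)$. By (8),

$$\eta_{s+L}\ge\frac{ugL}{2M}-(1+e^2)\frac{Lr}{\Delta}-\frac1L .$$

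This is at least $cuL$ when $r$ is at most a sufficiently small multiple of $u$.

**Part (b).** Let $\xi_t$ be independent Bernoulli$(u)$ coins, and let $m$ jump whenever $\xi_t=1$. Let $Q$ erase in all efficient slots, realized by erasing with probability $1-\epsilon$ when $\xi_t=1$. This law does not depend on $m$. Put $b=\mathbb E_QB$.

The coins and the virtual play can be coupled with $Q$ until an inefficient slot has $\xi_t=1$. Such a slot occurs with probability at most $ub$.

Define $g_m\in[0,L]$ as a sum over the efficient slots of the window. A slot contributes $\epsilon\mu_1$ if $\xi_t=1$ and $m$ is not the leader. It contributes $\mu_{a_m(t)}$ otherwise. These are the deviator's mean rewards in such slots, so it earns at least $\mathbb E_Qg_m-Lub$.

With $\Gamma=(M-1)(\epsilon\mu_1-\nu_1)>0$, we have

$$\sum_m\mathbb E_Qg_m=(L-b)(M\bar\mu+u\Gamma).$$

The obedient rewards in the window total at most $LM\bar\mu$. Adding the gains of the $M$ deviations gives

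$$M\eta_{s+L}\ge uL(\Gamma-Mb)-Cb .$$

By (8), $b\le\Gamma/(2M)$ when $r$ is a sufficiently small constant and $L$ is large. Hence $\eta_{s+L}\ge cuL$. ∎

## Appendix B. Proof of Lemma 2

We first show that the minimum of (3), with the true means, is below $\bar\mu$. Put

$$q_i^0=\frac1{1-\epsilon}\Big[1-(\bar\mu/\mu_i)^{1/(M-1)}\Big]^+ .$$

Suppose $s$ channels have $\mu_i>\bar\mu$. Then $1\le s<M$, and their means total less than $M\bar\mu$. The function $1-y^{-1/(M-1)}$ is increasing and concave, so

$$(1-\epsilon)\sum_iq_i^0<s\Big(1-(s/M)^{1/(M-1)}\Big)\le\frac12 .$$

The last inequality is checked directly for $M=2,3$. For $M\ge4$, its left side is at most $s\ln(M/s)/(M-1)\le M/(e(M-1))<1/2$.

Since $\epsilon\le1/2$, we get $\sum_iq_i^0<1$. Spreading the remaining mass over all channels makes every term of (3) strictly smaller than $\bar\mu$.

The estimation errors tend to zero. Hence there is $\gamma>0$ such that the distribution $q^j$ of each honest user satisfies

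$$\mu_i\,(1-(1-\epsilon)q^j_i)^{M-1}\le\bar\mu-\gamma\quad\text{for all }i. \tag{9}$$

Once all honest users have raised the alarm, the deviator's mean reward on channel $i$ is $\mu_i\prod_{j\ne m}(1-(1-\epsilon)q_i^j)$. This is the geometric mean of the left sides of (9), so it is at most $\bar\mu-\gamma$.

It remains to show that an alarm spreads quickly. Taking $i=1$ in (9) gives $q_1^j\ge c$. Suppose one honest user has raised the alarm, and consider $C_1H$ consecutive slots in a main part. An honest user $j$ without an alarm follows some plan. It is therefore on channel 1 in at least $C_1H/(2M)-O(1)$ of these slots.

Given the past, $Z_j$ has mean at least $c$ in those slots and nonnegative mean in the others. For a large constant $C_1$, Azuma's inequality shows that the interference test fires, outside a negligible event.

Enlarge $C_1$ so that preambles have length at most $C_1H$. For large $T$ we also have $C_1H\le n$. Any $3C_1H$ consecutive slots then contain a stretch of the required kind. Thus, outside a negligible event, all honest users punish from slot $\sigma+3C_1H$ on. The excess reward in each earlier slot is at most 1. Since tick errors are also negligible, the lemma follows. ∎

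## Appendix C. Proof of Lemma 3

**The first two bounds.** In a main part, the summand of $G_k$ has positive conditional mean only when $m$ senses a channel assigned to some honest user $j$. In such a slot, unless $j$ is auditing, $\mathbb E[Z_j\mid\mathcal F_t]\ge(1-\epsilon)\mu_M$. In all other slots this mean is nonnegative.

The sum of $Z_j$ over the main part, stopped at $\min(\sigma,T')$, is at most $H+C$. Taking expectations bounds the expected number of such slots by $CH$. The preamble adds $O(\lambda^4)=O(H)$, so $\mathbb EG_k\le CH$.

In Regime III, $|x_m^k|\le2\lambda H$ by construction. In Regime II, only honest callers affect $x_m^k$, so $\mathbb E|x_m^k|\le Mp(H/p+1)$.

**Inequality (6) in Regime II.** Let $b=\sum_{j\ne m}b_{j,m}$, accumulated over the slots $t\le\sigma$ of round $k$. Consider a slot in which all honest users follow $\rho_t$. Suppose $m$ is assigned channel $l$ and senses channel $i$. The increment of $G_k+\omega b$ has the following conditional mean.

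- If $i=l$, it is 0.
- If $i>M$, it is $\mu_i-\mu_l<0$.
- Otherwise, by (1) and (4), it is
$$(\epsilon\mu_i-\mu_l)+(\mu_l-\nu_i)+o(1)\le\epsilon\mu_1-\nu_1+o(1)<0 .$$

Every other slot up to $\sigma$ lies in the preamble of an active round. Hence

$$\mathbb E[G_k+\omega b]\le C\lambda^4\chi_k. \tag{10}$$

Let $\xi_j$ be the calling coins for round $k+1$. Put $y=\sum_{j\ne m}\xi_jb_{j,m}/p$ if $\sigma$ is later than round $k$, and $y=0$ otherwise. Then $|y|\le MH/p\le n$. The coins are fresh and $|b|\le Cn$, so $\mathbb Ey\le\mathbb Eb+Cn\beta_k$.

Unless $\sigma$ lies in the preamble of round $k+1$, the transfer $x_m^{k+1}$ equals $y$ up to a rounding error. That error is at most $M$ and vanishes unless round $k+1$ is active. Thus

$$\mathbb Ex_m^{k+1}\le\mathbb Eb+Cn\beta_k+M\chi_{k+1}.$$

Together with (10), this proves (6).

**Inequality (6) in Regime III.** The preamble of round $k$ contributes at most $C\lambda^4\chi_k$. Condition on the history up to the main part, with $\sigma$ not yet reached. Let $G$ be the main part's contribution to $G_k$. Probabilities below, including $\beta_k$ and $\chi_{k+1}$, are conditional on this history.

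Suspend the interference test during this main part. This changes the play only when the test would have fired, so it changes $\mathbb E[G+\omega x_m^{k+1}]$ by at most $Cn\beta_k$. In the modified play, let $A$ be the event of an honest alarm or a tick error in the next preamble. Then $\Pr(A)\le\beta_k$.

*Step 1: absence is penalized if the counts are true.* Let $d$ count the slots in which $m$ is not the leader and leaves its assigned channel. Then $\mathbb EG\le\mathbb Ed$.

A user present on its assigned channel $i$ is silent with probability $1-f_i$, where $f_i=\delta+(1-\epsilon-\delta)\theta_i\ge\delta$. This does not depend on the other users. An absent user is always silent. By symmetry, all honest scores have the same mean $\phi$. The true score of $m$ has mean at least $\phi+\delta\,\mathbb Ed/n$.

Let $x^*$ be coordinate $m$ of (5) computed from the true counts. Then $|x^*|\le C\lambda n$ and $\mathbb Ex^*\le-\frac12\lambda\delta\,\mathbb Ed$. For large $T$, this gives

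$$\mathbb E[G+\omega x^*]\le0. \tag{11}$$

For each $\rho$ not led by $m$, let $z_\rho$ be the true count of $m$, and let $z'_\rho$ be the count received by the leader. Put $e_\rho=(z_\rho-z'_\rho)^+$, with $e_\rho=0$ if $A$ occurs before the count is received. Since $n_\rho\ge n/(2M!)$,

$$x_m^{k+1}\le x^*+1+C\lambda\sum_\rho e_\rho+C\lambda n\,\mathbf 1_A. \tag{12}$$

Also $1\le\chi_{k+1}+\beta_k$. By (11) and (12), it remains to prove

$$\mathbb Ee_\rho\le Cn\Pr(A). \tag{13}$$

*Step 2: the audit stays hidden.* Fix $\rho$ with leader $j\ne m$. Let $h$ record

- all choices and observations of users other than $j$ in the main part;
- all audit choices other than the one for $\rho$;
- the observations of $j$ in the slots not using $\rho$.

In one slot, fix the channels of the users other than $j$. A joint observation of these users has positive probability exactly when each of them with an ACK has $D=1$, while the rest of them on that channel have $D=0$. Necessity is clear. For sufficiency, let precisely the channels with an ACK be idle, and let $D_j=0$. In particular, the support does not depend on the channel chosen by $j$.

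Suppose the slot is silent for $m$ and $j$ audits $m$ in it. The same observation then has positive probability jointly with an ACK for $j$, because nobody else transmits on that channel. There are finitely many configurations, so all these positive probabilities are at least some constant $c_0$.

Given the audit choice, the probability of $h$ is a product over slots, times a factor that does not depend on that choice. Two audit choices change at most two factors. Hence, for every slot $t$ using $\rho$ that is silent for $m$ in $h$, and for every audit choice $(a,t')$,

$$\Pr\big(h,\ \text{audit}=(m,t),\ \text{ACK}\big)\ge c_0^2\,\Pr\big(h,\ \text{audit}=(a,t')\big).$$

Summing over the at most $Mn$ choices $(a,t')$ gives

$$\Pr\big(\text{audit}=(m,t),\ \text{ACK}\mid h\big)\ge\frac{c_0^2}{Mn}. \tag{14}$$

*Step 3: an understatement exposes many slots.* Fix $h$ and the random variables generating the channel states and sensing errors in the next preamble. The latter are independent of the main part, so (14) is unchanged. The values $z_\rho$ and $e_\rho$ are now fixed. Assume $e_\rho>0$.

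Up to its final checks, the conversation is a deterministic function of the audited slot $\tau$. Moreover, the split that $j$ receives for a block depends on $\tau$ only through that block, since $j$ announces the next half afterwards.

Consider the values of $\tau$ for which the final checks are reached without an alarm or a tick error. Along their paths, the claims of $m$ form one consistent labelling of blocks by nonnegative integers. The root has label $z'_\rho$, and each split preserves the sum. At most $z'_\rho$ of these slots can therefore have a positive final claim.

So for at least $e_\rho$ of the $z_\rho$ truly silent slots $t$, an audit $(m,t)$ with an ACK forces $A$. These audit events are disjoint. By (14), the conditional probability of $A$ is at least $c_0^2e_\rho/(Mn)$. Taking expectations proves (13), and hence (6). ∎
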